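# On the Speed of Anonymous Gossiping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guerraoui, Kermarrec, Kucherenko, Pinot and Voitovych (DISC 2023) measured the anonymity of the source of a gossip by $\varepsilon$-differential privacy against $f$ curious nodes out of $n$. They proved that every protocol has $\varepsilon\ge\ln(f-1)$, and that Dandelion approaches this bound on dense expanders only by slowing down to $\Omega(n/f)$ rounds. They asked whether such a trade-off is unavoidable. We show that against their average-case adversary, whose curious nodes are placed at random, it can be avoided, and that expansion is not needed. Let $f\le n^{1-\gamma}$ for a constant $\gamma>0$. On every graph of polylogarithmic degree whose honest nodes induce, with high probability, a subgraph of polylogarithmic diameter, we obtain $\varepsilon=\ln f+O(\log\log n)$. The expected dissemination time is at most $2D+3$, where $D$ is the diameter. On expanders, including those of large constant degree, we obtain the optimal value $\varepsilon=\ln f+O(1)$ in polylogarithmic time. Conversely, a protocol with privacy $\varepsilon$ and time $T$ exists only if the graph has a spanning subgraph of degree $O(e^\varepsilon\log n)$ and diameter $O(T\log n)$. Our protocols use no cryptography.

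## 1 Introduction

In a gossip protocol, one node holds a message and spreads it through a network by local exchanges. A whistleblower, or the author of a cryptocurrency transaction, wants the message to spread quickly without revealing where it started [2, 3, 7]. The usual threat is a set of *curious* nodes, which follow the protocol and pool what they see [3, 4].

Guerraoui et al. [1] studied this problem on general graphs through $\varepsilon$-differential privacy ($\varepsilon$-DP). With $f$ curious nodes, every protocol has $\varepsilon\ge\ln(f-1)$. On dense expanders a random walk meets this bound up to an additive constant, but it is very slow. Cobra walks and Dandelion are faster, and provably lose privacy as they speed up. For instance, when $f=\sqrt n$, Dandelion needs $\Omega(\sqrt n)$ rounds to reach optimal privacy. If it must finish in polylogarithmic time, it has $\varepsilon=(1-o(1))\ln n$, which is almost no guarantee.

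That work leaves open whether a different protocol can avoid the trade-off, and all of its guarantees assume spectral expansion. This leads to the following question.

> *On which graphs can a gossip be both as anonymous and as fast as possible?*

### 1.1 Main results

We consider the *average-case* adversary of [1]. Its curious nodes are chosen uniformly at random. With probability at least $1-1/n$ over this choice, privacy must hold for all pairs of honest sources and all observations. In this summary, $f\le n^{1-\gamma}$ for a constant $\gamma>0$.

**Privacy guarantees on general graphs.** Privacy is impossible if deleting the curious nodes disconnects the graph. Our main result (Theorem 6) shows that, on sparse graphs, a quantitative form of this necessary condition is sufficient. If the maximum degree is $\Delta$, and the honest nodes induce a subgraph of diameter at most $H$ with high probability, then there is a protocol with
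$$\varepsilon=\ln f+O(\log(\Delta H\log n))\qquad\text{and expected dissemination time at most } 2D+3,$$
provided $\Delta$ and $H$ are at most a small power of $n$. When they are polylogarithmic, privacy is optimal up to an additive $O(\log\log n)$. The time is essentially within a factor two of what is possible with no privacy at all. The graph may be irregular and may have severe bottlenecks.

**Optimal privacy on expanders.** On expanders we remove the $\log\log n$ term (Theorem 11). The trade-off of [1] was established on dense near-Ramanujan graphs. On those graphs we obtain $\varepsilon=\ln f+O(1)$ in $O(\log n)$ rounds, which is the privacy of the random walk at the speed of the $2$-cobra walk.

**Privacy limits.** Neither the degree nor the diameter assumption can be dropped (Theorem 5). A fast private protocol forces the graph to contain a spanning subgraph of low degree and low diameter. As a result, there are graphs of diameter two on which every protocol obeys Dandelion's trade-off. Moreover, $\varepsilon$ grows at least linearly with $fD/n$.

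**Scope.** Our protocols assume that nodes know the graph, and they attach routing headers to messages. The adversary also knows the graph, and reads every header that reaches it. The constants are large and we have not optimized them. We claim no guarantee against an adversary that chooses its curious nodes.

### 1.2 Technical challenges & proof techniques

Pure differential privacy must cover the event that the very first message goes to a curious node. For $\varepsilon\approx\ln f$, an execution started elsewhere must then let about $n/f$ nodes behave like the source. Dandelion visits these nodes one after another. If they act in parallel, their messages have to be merged or stopped, and a curious node that sees this happen can tell the two situations apart.

**Step I: Reduction to imitation.** The source sends the gossip to a random leader along a *stem*. The leader either floods the graph or runs an *echo*, a burst of fake stem traffic that ends with a new leader. It suffices that the stem sometimes goes unseen, and that the echo sometimes looks exactly like the stem of any given node (Lemma 4).

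**Step II: Imitating a path by fragments.** The echo needs to reproduce a stem only where the adversary is looking. We draw stems from a fixed polynomial-size family of trees, so each stem meets only $O(1)$ randomly placed curious nodes. The echo picks a subtree with almost $n/f$ nodes and sends fake messages along short random fragments of it. With inverse polylogarithmic probability, these fragments agree with a prescribed stem at every curious node. The remaining difficulty is to start and stop the fragments without contacting any curious node. We do so through a randomly pruned control tree.

### 1.3 Related work

**Anonymity of gossiping.** Bellet et al. [2] introduced differential privacy for the source of a gossip on the complete graph. Their fast protocols satisfy only approximate differential privacy. Huang et al. [5] prove limits on general graphs for an adversary that detects each communication with some probability. The closest work is [1], whose model we use and whose relevant results we state in Theorem 3. The anonymity trilemma of Das et al. [6] concerns an adversary that watches all links, so it does not conflict with our results.

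**Ideas that we borrow.** Forwarding for a geometric number of steps comes from Crowds [4], and a stem followed by a broadcast comes from Dandelion [3]. Virtual sources appear in [7], fake sources in sensor networks [8], and random intermediate destinations in [15]. Proving privacy by letting others imitate the target is similar in spirit to [9]. Our family of trees uses the fault-tolerant sampling of Weimann and Yuster [10] (see also [11]), and our rerouting argument resembles the fault-tolerant trees of [12]. The repeated pairing in the lower bound follows Ravi [13].

## 2 Preliminaries

Throughout, $G=(V,E)$ is a connected undirected graph with $n$ nodes and diameter $D$. We assume $2\le f<n-1$, and write $\beta=f/n$ and $[N]=\{1,\dots,N\}$. The set $F$ of curious nodes is a uniformly random $f$-subset of $V$. The other nodes are *honest*.

Any $j$ fixed distinct nodes are all curious with probability at most $\beta^j$. We also use the Chernoff bound, which holds for sampling without replacement by [14, Theorem 4].

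**Lemma 1.** *Let $y:V\to[0,1]$ and $\mu=\beta\sum_{w\in V}y(w)$. For every $t>0$, we have $\mathbb P[\sum_{w\in F}y(w)\ge t]\le(e\mu/t)^t$.*

### 2.1 Graph theoretical terminology

We write $G-X$ for the subgraph induced by $V\setminus X$. A disconnected graph has infinite diameter. A *$(d,\lambda)$-expander* is a $d$-regular graph whose random walk matrix has all eigenvalues but the first in $[-\lambda,\lambda]$. A family of expanders is *dense near-Ramanujan* if $d=n^{\Omega(1)}$ and $\lambda=O(d^{-1/2})$.

### 2.2 Gossip protocols

Communication proceeds in synchronous rounds along the edges of $G$. At first only the source is active. A node becomes active when it receives a message, and it can remain active by sending messages to itself. Every message contains the gossip and may carry an unencrypted header. The rules of a protocol may depend on $G$ and $f$, but not on $F$.

The *dissemination time* is the number of rounds until every node has the gossip. All bounds on its expectation hold for every source. In a *flood*, each node passes the flood message to all its neighbors when it first receives it. A flood takes at most $D$ rounds.

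## 3 Mathematical framework

### 3.1 Measuring source anonymity

The adversary sees every message sent or received by a curious node, including its endpoints and header. It does not know when the execution began, so it numbers the rounds from the first one in which it sees a message. Let $S^{(v)}$ be this observation when the source is $v$.

**Definition 2** ([1]). A protocol satisfies *$\varepsilon$-DP for $F$* if
$$\mathbb P[S^{(v)}\in\mathcal A]\le e^\varepsilon\,\mathbb P[S^{(u)}\in\mathcal A]$$
for all honest $u,v$ and all events $\mathcal A$. It satisfies *$\varepsilon$-DP against an average-case adversary* if this holds with probability at least $1-1/n$ over $F$.

Under a uniform prior, $\varepsilon$-DP bounds the posterior probability of each possible source by $e^\varepsilon/(n-f)$. In [1] the adversary does not see message contents. Showing it the headers only strengthens our guarantees, and our lower bounds do not use them.

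**Theorem 3** ([1], Theorem 5 and its proof, and Table 1). *The following hold against an average-case adversary.*

1. *Every $\varepsilon$-DP protocol has $\varepsilon\ge\ln(f-1)$. If $G-F$ is disconnected, no protocol satisfies $\varepsilon$-DP for $F$ with finite $\varepsilon$.*
2. *Let $G$ be dense near-Ramanujan, $\beta\le1-\Omega(1)$ and $\Omega(1/n)\le\rho\le1-\Omega(1)$. Then $\rho$-Dandelion has privacy $\ln(\rho(n-f)+f)\pm O(1)$ and expected dissemination time $\Theta(1/\rho+D)$.*

### 3.2 Echo protocols

A *phase* is a finite randomized procedure started by one node. It ends by appointing one or more of its participants as *leaders*, and it leaves no other state behind.

An *echo protocol* is given by two phases, the *stem* and the *echo*, and a probability $\theta\in(0,1)$. The source runs the stem, which appoints exactly one leader. Each newly appointed leader starts an echo with probability $\theta$, and starts a flood otherwise.

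Fix $F$. A phase is *unseen* if no curious node takes part in it. Its *trace* consists of its leaders and the messages that the adversary sees during it, with rounds counted backward from the end of the phase.

**Lemma 4.** *Suppose that an echo protocol has the following two properties for a set $F$, where $a,b>0$.*

- **Escape.** *The stem of every honest node is unseen with probability at least $a$.*
- **Imitation.** *For all honest $\ell,v$ and every trace $\sigma$,*
$$\mathbb P[\text{the echo of }\ell\text{ has trace }\sigma]\ge b\cdot\mathbb P[\text{the stem of }v\text{ has trace }\sigma].$$

*Then the protocol satisfies $\varepsilon$-DP for $F$ with $\varepsilon=\ln\frac1{\theta ab}$.*

*Proof.* Consider a phase that runs alone and before which nothing has been seen. Suppose that its trace $\sigma$ has a single leader. The rest of the execution is started afresh by that leader, and the adversary measures only relative time. Hence the conditional law $\nu_\sigma$ of the whole observation depends only on $\sigma$.

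Let $q_v(\sigma)$ be the probability that the stem of $v$ has trace $\sigma$. Then $\mathbb P[S^{(v)}\in\mathcal A]=\sum_\sigma q_v(\sigma)\nu_\sigma(\mathcal A)$. When the source is $u$, with probability at least $a\theta$ the stem is unseen and its honest leader starts an echo. Therefore
$$\mathbb P[S^{(u)}\in\mathcal A]\ge a\theta\sum_\sigma b\,q_v(\sigma)\nu_\sigma(\mathcal A)=\theta ab\;\mathbb P[S^{(v)}\in\mathcal A].\qquad\square$$

## 4 Fundamental limits: lower bounds on $\varepsilon$

### 4.1 Warm-up

Let $f\le n^{1-\gamma}$. Take a cycle and add $\lceil2/\gamma\rceil$ hubs adjacent to all nodes. With probability at least $1-n^{-2}$ some hub is honest, so $G-F$ has diameter at most two.

A protocol that finishes in $T\ll n$ rounds must nevertheless contact a hub from a node near the source. If that hub is curious, it narrows the source down to $O(T)$ candidates. Appendix A shows that every protocol on this graph has $e^\varepsilon T=\Omega(n)$.

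### 4.2 Universal lower bounds

**Theorem 5.** *Suppose that a protocol on $G$ satisfies $\varepsilon$-DP against an average-case adversary.*

1. *If its expected dissemination time is at most $T$, then $G$ has a spanning subgraph of maximum degree $O(e^\varepsilon\log n)$ and diameter $O(T\log n)$.*
2. *If $f\le n/8$, then $\varepsilon\ge\beta\lfloor(D-1)/2\rfloor-\ln8$.*

*Proof sketch.* Every node belongs to some curious set for which privacy holds. So the neighbor from which a node first hears the gossip says little about the source. This limits how many separate regions can route through one node, which lets us pair up nodes along short paths of low congestion. For the second claim, the first curious node to hear the gossip is almost always near the source. The full proof is in Appendix A.

## 5 Privacy guarantees: upper bound on $\varepsilon$

We have met three obstacles: disconnection, dependence on hubs, and long distances. Our main theorem shows that when they are absent, near-optimal privacy costs almost no time.

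**Theorem 6.** *Let $G$ have maximum degree $\Delta$, and let $H$ be an integer such that*
$$\mathbb P[\operatorname{diam}(G-F)\le H]\ge1-\frac1{2n}.$$
*Put $Q=\max\{\Delta,H+1,\lceil\ln n\rceil\}$ and suppose that $Q^{32}\le n/f$. Then there is a gossip protocol with expected dissemination time at most $2D+3$ that satisfies $\varepsilon$-DP against an average-case adversary for*
$$\varepsilon=\ln f+O\!\left(\frac{\ln n}{\ln(n/f)}\,\ln Q\right).$$
*The implied constant is absolute.*

The theorem can also be applied to a spanning subgraph, which is how it covers dense graphs. The next corollary is proved in Appendix B.

**Corollary 7.** *Fix $\gamma,\lambda_0\in(0,1)$. Let $\kappa=\lceil4/\gamma\rceil$, let $f\le n^{1-\gamma}$, and let $n$ be large. In each of the following cases, some protocol achieves $\varepsilon=\ln f+O(\log\log n)$ against an average-case adversary.*

1. *$G$ has polylogarithmic degree, and has polylogarithmic diameter after the deletion of any set of fewer than $\kappa$ nodes. The expected time is at most $2D+3$.*
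2. *$G$ is a $(d,\lambda_0)$-expander with $d\ge8\kappa/(1-\lambda_0)$. The expected time is $O(\log n)$.*

The first case includes hypercubes. It also includes a complete binary tree in which each node is replaced by a $\kappa$-clique and each edge by a complete bipartite graph. That graph has spectral gap $O(1/n)$.

## 6 Proof of Theorem 6

Put $k=\lceil40\ln n/\ln(n/f)\rceil$. The assumption $Q^{32}\le n/f$ gives $n\ge2^{32}$, and hence $Q\ge22$. It also gives $k\le41\ln n/(32\ln Q)$. Thus
$$\beta^k\le n^{-40},\qquad Q^k\le n^{3/2},\qquad 2k\le Q,\qquad 4Q\le Q^2\le\beta^{-1/16}.\tag{1}$$
Any two nodes are both honest with probability greater than $1/(2n)$, so $D\le H$. We repeatedly use $(1-1/x)^x\ge1/4$ for $x\ge2$.

### 6.1 A fixed family of trees

**Lemma 8.** *Let $N=64nQ^{2k}$. There are sets $X_1,\dots,X_N\subseteq V$ with the following property. For all disjoint $Y,Z\subseteq V$ with $|Y|\le k$ and $|Z|\le Q^2$, at least a fraction $Q^{-2k}/8$ of the indices $j$ satisfy $Y\subseteq X_j$ and $Z\cap X_j=\emptyset$.*

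*Proof.* Put each node in each $X_j$ independently with probability $Q^{-2}$. For fixed $Y$ and $Z$, each index succeeds with probability at least $Q^{-2k}/4$. The number of successes has mean at least $16n$, so it is below $8n$ with probability at most $e^{-2n}$. There are at most $3^n$ pairs $(Y,Z)$, and $3^ne^{-2n}<1$. $\square$

Fix such sets once and for all, and put $X_0=\emptyset$.

**Trees.** Give the $i$-th edge of $G$ length $1+2^{-i}$. In every subgraph, shortest paths are then unique and have the fewest possible edges. Let $\pi_X(r,x)$ be the shortest path from $r$ to $x$ in $G-X$, provided it exists and has at most $H$ edges. By uniqueness,
$$Y\subseteq X\ \text{ and }\ \pi_Y(r,x)\cap X=\emptyset\quad\Longrightarrow\quad\pi_X(r,x)=\pi_Y(r,x).\tag{2}$$

For $r\in V$ and $0\le j\le N$, let $\mathcal T_{r,j}$ be the union of $\{r\}$ and all the paths $\pi_{X_j}(r,x)$. It is a tree rooted at $r$, of depth at most $H$. The tree $\mathcal T_{r,0}$ is spanning and has depth at most $D$. By (1), there are at most $n^6$ trees. A *root path* is the path from a node of one of these trees to its root. It has at most $Q$ nodes.

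**Clusters.** Let $m=\lfloor n/(fQ)\rfloor$. List the nodes of each tree in depth-first preorder, and cut the list into blocks of $m$ consecutive nodes, the last possibly shorter. There are at most $2fQ$ blocks. A *cluster* is the subtree formed by a block and all its ancestors. Any ancestor outside the block is an ancestor of the block's first node, so a cluster has at most $m+H\le2m$ nodes.

**Control trees.** Take a cluster $K$, a node $\ell$ and an index $i\in[N]$. The *control tree* $U=U(K,\ell,i)$ consists of $\ell$ and the paths in $\mathcal T_{\ell,i}$ from $\ell$ to the nodes of $K$ that lie in $\mathcal T_{\ell,i}$. It has at most $2mQ\le2/\beta$ nodes.

Call a node of $U$ *heavy* if it is $\ell$, or if its subtree in $U$ has more than $\beta^{-1/2}$ nodes. At most $2\beta^{-1/2}$ nodes of each depth are heavy. Removing the heavy nodes leaves subtrees of at most $\beta^{-1/2}$ nodes each, which we call *twigs*.

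Now let $v$ lie in the block of $K$, and let $P$ be its root path in the tree of $K$. The *core* of $(U,P)$ is the union of $P$, the heavy nodes, and the twigs that meet $P$. It has at most $4Q\beta^{-1/2}$ nodes.

### 6.2 The protocol

We use an echo protocol with $\theta=1/Q$.

**Stem.** The source chooses $r\in V$ uniformly. With probability $1/Q$ it chooses $j\in[N]$ uniformly, and otherwise it takes $j=0$. If it does not belong to $\mathcal T_{r,j}$, it resets $j$ to $0$. A *stem message* with header $(r,j)$ then moves from child to parent in $\mathcal T_{r,j}$, one edge per round, and $r$ becomes the leader.

**Echo.** The leader $\ell$ first makes the following choices privately.

1. *Target.* It chooses $r\in V$ uniformly. It takes $j=0$ with probability $1/2$, and $j\in[N]$ uniformly otherwise. It chooses a uniform cluster $K$ of $\mathcal T_{r,j}$.
2. *Control.* It chooses $i\in[N]$ uniformly and forms $U=U(K,\ell,i)$. Independently, it deletes each node of $U$ other than $\ell$ with probability $Q^{-2}$, and each whole twig with probability $1-Q^{-2}$. Let $U'$ be the component of $\ell$ in what remains.
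3. *Fragments.* It *opens* each edge of $K$ independently with probability $Q^{-3}$. A *fragment* is a connected component of the open edges that is a path directed toward $r$, starts in $U'$, and ends in $U'\cup\{r\}$.

The echo lasts $2H$ rounds. If $r\notin U'$ and no fragment ends at $r$, then $\ell$ contacts nobody and appoints itself again.

Otherwise, $\ell$ uses the first $H$ rounds to send its choices and a round counter down $U'$. Then a stem message with header $(r,j)$ traverses each fragment. If the first node of the fragment has depth $h$ in $\mathcal T_{r,j}$, it sends this message in round $2H+1-h$. The inner nodes forward it like any stem message, and need not know that an echo is running. The last node drops it, unless that node is $r$. After round $2H$, the node $r$ becomes the leader, either because a stem message reached it or because it was told through $U'$.

**Dissemination time.** The stem takes at most $D+H/Q\le D+1$ rounds in expectation. The expected number of echoes is $1/(Q-1)$, so they contribute at most $2H/(Q-1)\le2$ rounds. The flood takes at most $D$ rounds. The total is at most $2D+3$.

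### 6.3 Typical sets of curious nodes

Given a node $\ell$ and a root path $P$, a *blocking sequence* is a sequence $w_1,w_2,\dots$ in which each $w_t$ lies on $\pi_{\{w_1,\dots,w_{t-1}\}}(\ell,x)$ for some $x\in P$. Its nodes are necessarily distinct. Call $F$ *typical* if $\operatorname{diam}(G-F)\le H$ and the following hold.

- **(T1)** Every cluster and every control tree has fewer than $Q^2$ curious nodes.
- **(T2)** Every core has fewer than $k$ curious nodes.
- **(T3)** No blocking sequence consists of $k$ curious nodes.

**Lemma 9.** *The set $F$ is typical with probability at least $1-1/n$.*

*Proof.* Condition (T1) concerns at most $2n^{13}$ sets, each of size at most $2/\beta$. By Lemma 1, each fails with probability at most $(2e/Q^2)^{Q^2}\le e^{-Q^2}\le n^{-22}$.

A core is determined by two trees and a node, so there are at most $n^{13}$ cores. By Lemma 1 and (1), each fails with probability at most $(4Q\beta^{1/2})^k\le\beta^{7k/16}\le n^{-17}$.

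For (T3) there are at most $n^8$ pairs $(\ell,P)$. Each has at most $Q^{2k}\le n^3$ blocking sequences of length $k$. Each such sequence is entirely curious with probability at most $n^{-40}$.

These failure probabilities sum to less than $1/(2n)$. The diameter condition fails with probability at most $1/(2n)$. $\square$

**Lemma 10.** *Let $F$ be typical, let $\ell$ be honest, and let $P$ be a root path. For at least a fraction $Q^{-2k}/8$ of the indices $i\in[N]$, the tree $\mathcal T_{\ell,i}$ joins $\ell$ to every honest node of $P$ by a path of honest nodes.*

*Proof.* Take a maximal blocking sequence of curious nodes for $(\ell,P)$, and let $Y$ be its set of nodes. By (T3), $|Y|<k$. For each honest $x\in P$, the path $\pi_Y(\ell,x)$ exists, since $Y\subseteq F$ and $\operatorname{diam}(G-F)\le H$. By maximality it contains no curious node. The union $Z$ of these paths has at most $Q^2$ nodes and is disjoint from $Y$. Now apply Lemma 8 and (2). $\square$

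### 6.4 Escape and imitation

Fix a typical set $F$.

**Escape.** Let the source $u$ be honest. The root $r$ is honest with probability at least $1/2$, and $j$ is drawn from $[N]$ with probability $1/Q$. Apply Lemma 10 with $\ell=r$ and the one-node root path $\{u\}$. It shows that the stem is unseen with probability at least
$$a=2^{-4}Q^{-2k-1}.$$

**Imitation.** Fix honest nodes $\ell,v$ and a header $(r,j)$ that the stem of $v$ can use. Let $P$ be the root path of $v$ in $\mathcal T_{r,j}$, and let $K$ be the cluster whose block contains $v$. Let $O$ be the set of edges of $P$ with a curious endpoint. The trace of this stem consists of the leader $r$ and one message on each edge of $O$. The message that leaves depth $h$ is sent in the $h$-th last round.

By (T2), $P$ has fewer than $k$ curious nodes. So $O$ has at most $2k$ edges and fewer than $k$ components, each a path directed toward $r$. Since $v$ is honest, each component starts at an honest node. Each ends at an honest node or at $r$. Call a node *key* if it is honest and is either $r$ or an endpoint of a component. There are at most $2k$ key nodes, all on $P$.

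Consider four events in the echo of $\ell$. We bound the probability of each conditionally on the earlier choices.

**(a)** *The echo chooses $(r,j)$ and $K$.* The echo chooses each header with at least half the probability with which the stem of $v$ uses it. It then chooses $K$ with probability at least $1/(2fQ)$.

**(b)** *The index $i$ has the property in Lemma 10 for $(\ell,P)$.* This has probability at least $Q^{-2k}/8$. Since $P\subseteq K$, the tree $U$ then joins $\ell$ to all key nodes by honest paths.

**(c)** *The tree $U'$ contains all key nodes and no curious node.* The following independent events suffice.

- No node on the paths from $\ell$ to the key nodes is deleted individually. There are at most $2kQ\le Q^2$ such nodes, so the probability is at least $1/4$.
- Every curious node of $U$ in the core of $(U,P)$ is deleted individually. By (T2), the probability is at least $Q^{-2k}$.
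- No twig that contains a key node is deleted. The probability is at least $Q^{-4k}$.
- Every other twig that contains a curious node is deleted. By (T1), the probability is at least $1/4$.

Indeed, the path to a key node uses only heavy nodes and nodes of its own twig, so it survives. A curious node of $U$ outside the core lies in a twig that misses $P$, and that twig is deleted. Thus (c) has probability at least $Q^{-6k}/16$.

**(d)** *All edges of $O$ are open, and no other open edge meets a curious node or an edge of $O$.* By (T1), at most $\Delta(Q^2+4k)\le2Q^3$ edges must stay closed. So (d) has probability at least $Q^{-6k}/16$.

Suppose that all four events occur. By (d), the components of $O$ are components of the open edges, and by (c) they are fragments. No other fragment meets $F$, and neither does $U'$. If $r$ is honest, it belongs to $U'$. If it is curious, a component of $O$ ends at $r$. In both cases the echo is carried out and appoints $r$.

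The adversary therefore sees exactly one message on each edge of $O$. It has header $(r,j)$, and it is sent in the $h$-th last round if it leaves depth $h$. This is the trace of the stem.

Different headers give disjoint events. Summing over the headers proves imitation with
$$b=\frac12\cdot\frac1{2fQ}\cdot\frac{Q^{-2k}}8\cdot\frac{Q^{-6k}}{16}\cdot\frac{Q^{-6k}}{16}=\frac{Q^{-14k-1}}{2^{13}f}.$$

By Lemma 4, the protocol satisfies $\varepsilon$-DP for every typical $F$ with
$$\varepsilon=\ln f+(16k+3)\ln Q+17\ln2.$$
Lemma 9 completes the proof of Theorem 6. $\square$

## 7 Dissemination time vs. privacy on expanders

On expanders, a second echo protocol meets the universal lower bound up to an additive constant. Its stem is a short random walk followed by a passage through layers of decreasing width. Its echo starts many stems at once and lets them coalesce in these layers. The layers narrow slowly enough that each node is rarely visited. The proof is in Appendix C.

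**Theorem 11.** *For every $\lambda_0<1$ there is a constant $C$ with the following property. Let $G$ be a $(d,\lambda)$-expander with $0<\lambda\le\lambda_0$, and put*
$$s=\left\lceil\frac{\ln(2n)}{\ln(1/\lambda)}\right\rceil,\qquad R=\frac n{fs^2\ln n}.$$
*If $R\ge C$ and $d\ge C\ln n/\ln R$, then some protocol satisfies $(\ln f+C)$-DP against an average-case adversary and has expected dissemination time at most $Cs^2\ln n$.*

When $f\le n^{1-\gamma}$, a large constant degree suffices and the time is $O(\log^3n)$.

**Corollary 12.** *On dense near-Ramanujan graphs, for every $f\le(1-\Omega(1))n$, some protocol achieves $\varepsilon=\ln f+O(1)$ against an average-case adversary in expected time $O(\log n)$.*

*Proof.* Here $D\le s=O(1)$. If $R\ge C$, apply Theorem 11. Otherwise $n/f=O(\log n)$, and Dandelion with $\rho=f/n$ suffices by Theorem 3. $\square$

| Protocol | Privacy ($\varepsilon$) | Dissemination time | Reference |
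|---|---|---|---|
| Random walk | $\ln f+O(1)$ | $\Theta(n\log n)$ | [1] |
| $\rho$-Dandelion | $\ln(\rho(n-f)+f)\pm O(1)$ | $\Theta(1/\rho+D)$ | [1] |
| $2$-cobra walk | at least $\ln n-O(1)$ | $\Theta(\log n)$ | [1] |
| Echo protocol | $\ln f+O(1)$ | $O(\log n)$ | Theorem 11 |

**Table 1.** Privacy and time on dense near-Ramanujan graphs against an average-case adversary, for $n^{\Omega(1)}\le f\le n^{1-\Omega(1)}$.

## 8 Summary & future directions

Against randomly placed curious nodes, the trade-off found in [1] can be avoided. On sparse graphs that keep a small diameter when the curious nodes are removed, near-optimal anonymity is possible in about twice the flooding time. On expanders, optimal anonymity takes polylogarithmic time. The trade-off is unavoidable on graphs whose short paths all depend on a few hubs.

Our bounds do not classify all graphs. The subgraph produced by Theorem 5 need not tolerate the deletion of $F$, whereas Theorem 6 requires this. Theorem 6 also loses a term proportional to $\log H$, so it is not known to be tight on graphs of polynomial diameter, such as geometric graphs. Finally, it is open whether the same guarantees are possible when nodes know only their neighbors.

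## Appendix A. Fundamental limits: proofs of Section 4

Consider a protocol as in Theorem 5(1), and put $L=3e^\varepsilon$. For a node $w$ other than the source, let $\operatorname{par}(w)$ be the node that first informs it, with ties broken by a fixed order.

**Lemma 13.** *Let $y:V\to[0,\infty)$ have total weight $Y>0$, and let $A\subseteq V$ with $|A|\ge2$. Some two nodes of $A$ are joined by a path of at most $4T$ edges whose inner nodes have total weight at most $6LY/|A|$.*

*Proof.* Put $\xi=3LY/|A|$. For $v\in A$, let $B_v$ be the set of endpoints of paths from $v$ with at most $2T$ edges and weight less than $\xi$, not counting the weight of $v$. If two of these sets meet, we are done. Suppose that they are disjoint.

Fix a node $w$. It is curious with probability $f/n>1/n$, so it belongs to a set $F_w$ for which $\varepsilon$-DP holds. The events $\{\operatorname{par}(w)\in B_v\}$, for $v\in A$, are disjoint and visible to $F_w$. Compare every source $v\notin F_w$ with one fixed source outside $F_w$, and bound the remaining terms by one. Writing $\mathbb P_v$ for the law of the execution from $v$, we get
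$$\sum_{v\in A}\mathbb P_v[\operatorname{par}(w)\in B_v]\le e^\varepsilon+f\le L.\tag{3}$$
The last step uses $e^\varepsilon\ge f-1\ge f/2$.

From source $v$, all nodes are informed within $2T$ rounds with probability at least $1/2$. In that case the parents define a path of at most $2T$ edges from $v$ to another node of $A$. This node is outside $B_v$, so the path has weight at least $\xi$. On the shortest prefix of weight at least $\xi$, every node other than $v$ has its parent in $B_v$. Hence
$$\sum_w y(w)\,\mathbb P_v[\operatorname{par}(w)\in B_v]\ge\xi/2.$$
Summing over $v\in A$ and using (3) gives $LY\ge|A|\xi/2=3LY/2$, a contradiction. $\square$

*Proof of Theorem 5(1).* Start with $A=V$, and proceed in stages until $|A|=1$. In a stage, apply Lemma 13 successively $\lceil|A|/4\rceil$ times to the nodes of $A$ not yet paired in this stage. At each application there are more than $|A|/2$ of them. Use the weights $y(w)=(1+1/L)^{c(w)}$, where $c(w)$ counts the paths chosen so far that have $w$ as an inner node. At the end of the stage, remove one node of each pair from $A$.

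Each path multiplies the total weight by at most $1+12/|A|$, so each stage multiplies it by at most $e^6$. There are $O(\log n)$ stages. The final total weight is thus $n^{O(1)}$, which gives $c(w)=O(L\log n)$ for all $w$. Each node is an endpoint of at most one path per stage. So the union of the paths has maximum degree $O(L\log n)$. In this union, every node is within distance $O(T\log n)$ of the last node of $A$. $\square$

*The warm-up example.* Let $q=\lceil2/\gamma\rceil$. Give weight one to the $q$ hubs and weight zero to all other nodes. Let $A$ consist of $\lfloor(n-q)/(\lfloor4T\rfloor+1)\rfloor$ cycle nodes whose pairwise distances along the cycle exceed $4T$. If $|A|\ge2$, the path given by Lemma 13 must use a hub. Therefore $|A|\le6Lq$, which gives $e^\varepsilon T=\Omega(n/q)$.

*Proof of Theorem 5(2).* Let $u,v$ be at distance $D$, and put $h=\lfloor(D-1)/2\rfloor$ and $\delta=e^{-\beta h}$. The balls of radius $h$ around $u$ and $v$ are disjoint.

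Order the nodes other than the source by the time at which they are informed, with ties broken by a fixed order. The first $h$ of them lie within distance $h$ of the source. The execution is independent of $F$, so $F$ misses all of them with probability at most $(1-\beta)^h\le\delta$.

By Markov's inequality, for each of the sources $u$ and $v$, the conditional probability of this event given $F$ exceeds $4\delta$ for at most a quarter of the sets $F$. At most a quarter of the sets contain $u$ or $v$, and privacy fails for a fraction at most $1/n\le1/16$. Fix a set $F$ with none of these four defects.

Consider the event that the first curious node in the order lies in the ball around $u$. The adversary can observe it. Its probability is at least $1-4\delta$ from source $u$ and at most $4\delta$ from source $v$. Hence $2e^\varepsilon\ge e^\varepsilon+1\ge1/(4\delta)$. $\square$

## Appendix B. Proof of Corollary 7

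**Case 1.** Let $H$ be the polylogarithmic diameter bound, and define $\pi_X$ as in Section 6.1. Suppose that honest nodes $u,v$ are at distance greater than $H$ in $G-F$. For every $Y\subseteq F$ with $|Y|<\kappa$, the path $\pi_Y(u,v)$ exists, so it must meet $F$. Hence $F$ contains a sequence $w_1,\dots,w_\kappa$ with $w_t\in\pi_{\{w_1,\dots,w_{t-1}\}}(u,v)$. Over all pairs $u,v$, this has probability at most
$$n^2\big((H+1)\beta\big)^\kappa\le(H+1)^\kappa n^{-2}\le\frac1{2n}.$$
Theorem 6 now applies.

**Case 2.** Keep each edge independently with probability $p=\min\{1,c\ln n/d\}$, where $c$ is a large constant depending on $\lambda_0$. In $G$, each set $S$ with $|S|\le n/2$ has at least $(1-\lambda_0)d|S|/2$ outgoing edges. There are at most $n^{|S|}$ sets of that size. By the Chernoff and union bounds, some outcome $G'$ has maximum degree at most $2pd$ and keeps at least $(1-\lambda_0)pd|S|/4$ outgoing edges of every such $S$. This is immediate when $p=1$.

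Delete a set $X$ of fewer than $\kappa$ nodes. A set $S\subseteq V\setminus X$ loses at most $\kappa|S|\le(1-\lambda_0)pd|S|/8$ outgoing edges. So if $|S|\le n/2$, it still has at least $(1-\lambda_0)|S|/16$ outside neighbors. Balls in $G'-X$ therefore grow geometrically until they exceed $n/2$ nodes, and $\operatorname{diam}(G'-X)=O(\log n)$. Apply Case 1 to $G'$. $\square$

## Appendix C. Expanders: proof of Theorem 11

Fix a sufficiently small absolute constant $\eta>0$. Then take $C$ large in terms of $\eta$ and $\lambda_0$. Since $n\ge R\ge C$, the number $n$ is large as well. In this appendix, $O(\cdot)$ hides absolute constants that do not depend on $\eta$. Put
$$k=\lceil16\ln n/\ln R\rceil,\qquad W=\lceil ks/\eta\rceil,\qquad\Lambda=sW.$$
Let $M$ be the largest power of two with $M^2\Lambda\beta\le\eta$. Then $M^2=\Theta(\eta^2R\ln R)$, so $\sqrt R\le M\le R$.

### C.1 Hops and funnels

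Let $p_t(x,w)$ be the $t$-step transition probability of the simple random walk, and write $p_t(x,F)=\sum_{w\in F}p_t(x,w)$. For $t\ge s$, we have $1/(2n)\le p_t(x,w)\le3/(2n)$.

Each row of the transition matrix has squared norm $1/d$. Hence $p_t(x,w)\le1/n+\lambda^{t-2}/d$ for $t\ge2$. As $\Lambda$ and $k$ are polylogarithmic in $n$, the degree assumption gives
$$\sum_{t=1}^{2\Lambda}p_t(x,w)\le\frac2{(1-\lambda)d}+\frac{2\Lambda}n\le\frac\eta k.\tag{4}$$

A *hop* from $x$ to $y$ is a random walk of $2s$ steps from $x$, conditioned to end at $y$. The header carries $y$ and the number of remaining steps, so each node can sample the next step.

Put $g(x)=\sum_{t=0}^sp_t(x,F)$. The average of $g$ over $V$ is $(s+1)\beta$. At step $t\le s$, a hop is at $w$ with probability $p_t(x,w)p_{2s-t}(w,y)/p_{2s}(x,y)\le3p_t(x,w)$. By reversibility,
$$\mathbb P[\text{a hop from }x\text{ to }y\text{ meets }F]\le3g(x)+3g(y).\tag{5}$$

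Let $m_t=1+2M(1-\frac1{8W})^t$ and $\tau=16W\lceil\ln(2M)\rceil$. A *funnel* is a sequence of $\tau$ disjoint sets of nodes, called *layers*, in which layer $t$ has $W\lceil m_{t-1}\rceil$ nodes. For $t\ge\tau/2$ we have $1<m_t\le2$, so each of the last $\tau/2$ layers has $2W$ nodes.

A funnel has $O(MW^2)$ nodes. This is at most $n$, because $M\le\sqrt n$ and $W$ is polylogarithmic. Identify $V$ with $\mathbb Z_n$, fix a funnel $\Phi_0$, and let $\Phi_z$ be its translate by $z$.

A token *crosses* a funnel by hopping to a uniform node of each layer in turn. Tokens that finish such a hop at the same node, in the same round and with the same header, merge into one.

**Lemma 14.** *Suppose that a random number of tokens, of expectation at most $2M+1$, cross a funnel together with a common header. Then at most two remain in expectation, and each node of the funnel is the destination of at most $1/W$ hops in expectation.*

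*Proof.* We show by induction that at most $m_t$ tokens remain in expectation after layer $t$. Put $m=m_{t-1}$ and $w=W\lceil m\rceil\in[Wm,2Wm]$. If $x$ tokens hop to the layer, then $\varphi(x)=w(1-(1-1/w)^x)$ remain in expectation. The function $\varphi$ is concave and increasing, so it suffices to bound $\varphi(m)$. Since $(1-1/w)^m\ge1/2$, Taylor's theorem gives
$$\varphi(m)\le m-\frac{m(m-1)}{4w}\le m-\frac{m-1}{8W}=m_t.$$
The two claims follow from $m_\tau\le2$ and $m/w\le1/W$. $\square$

### C.2 The protocol

We use an echo protocol with $\theta=1/2$.

**Stem.** The source draws a label $z\in\mathbb Z_n$ and a counter $j\in\{0,\dots,\Lambda-1\}$ uniformly. A token carrying these values performs a simple random walk, decreasing its counter at each step until it reaches zero. It then crosses $\Phi_z$, erases its label, and crosses $\Phi_0$. Its header records the current crossing and layer. Its final position becomes the leader.

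**Echo.** The leader sends a *seed* by a hop to a uniform node, which forms generation $0$. Each seed sends two new seeds by hops to independent uniform nodes, until generation $2\log_2M$. Seeds never merge. Each of the $M$ seeds of generation $\log_2M$ draws a uniform label, which its descendants inherit.

Each of the $M^2$ final seeds starts a token with its label and with counter $\Lambda+s$. This gives $M$ *groups* of $M$ tokens. The tokens follow the rules of the stem, and all their final positions become leaders.

**Dissemination time.** Each phase takes $O(s\tau)=O(s^2\ln n/\eta)$ rounds. If an echo appoints several leaders, their own echoes run in lockstep. After each phase there is at least one leader, so a flood starts with probability at least $1/2$. Since $D\le s$, the time bound follows.

### C.3 Typical sets and escape

With probability at least $1-1/n$, the following hold for all $x$ and $z$:
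$$\sum_{t=1}^{2\Lambda}p_t(x,F)\le\eta,\qquad\sum_{x'\in\Phi_z}g(x')\le k(s+1)\le2\eta W.\tag{6}$$

For the first bound, apply Lemma 1 with threshold $k$ to $y(w)=\frac k\eta\sum_{t=1}^{2\Lambda}p_t(x,w)$. These weights are at most one by (4), and $\mu\le2k/M^2$.

For the second bound, use $y(w)=\frac1{s+1}\sum_{x'\in\Phi_z}\sum_{t=0}^sp_t(x',w)$. These weights are at most one because the walk is doubly stochastic, and $\mu=\beta|\Phi_z|=O(k/M)$.

Each of the $2n$ conditions thus fails with probability at most $(O(1)/M)^k\le R^{-k/4}\le n^{-4}$. From now on, fix a set $F$ that satisfies (6).

Apart from the first hop of each token, every funnel hop starts at the destination of an earlier hop. Each earlier hop is continued by at most one hop. So (5) gives, for any system of tokens,
$$\mathbb P[\text{some funnel hop meets }F]\le3\,\mathbb E\!\!\sum_{\text{first hops}}\!\!g(\text{origin})+6\,\mathbb E\sum_{\text{hops}}g(\text{destination}).\tag{7}$$
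By (6), a crossing as in Lemma 14 contributes at most $2\eta$ to the last expectation. If its label is uniformly random, it contributes at most $|\Phi_0|(s+1)\beta/W=O(\eta/M)$.

Consider the stem of an honest node $u$. Its walk meets $F$ with probability at most $\eta$. At the origin of its first hop, $g$ has expectation $\sum_{t=j}^{j+s}p_t(u,F)\le\eta$. By (7), the stem is seen with probability at most $28\eta$. So escape holds with $a=1/2$.

### C.4 Imitation

Fix honest nodes $\ell,v$ and a complete trajectory $\omega$ of the stem of $v$, with label $z$ and initial counter $j$. Write its probability as $q_\omega/(n\Lambda)$, where $q_\omega$ is the probability of its moves given $z$ and $j$.

For a token $i$ of the echo of $\ell$, let $E_{i,\omega}$ be the event that it has label $z$, is at $v$ when its counter equals $j$, and then follows $\omega$. Merging does not change the law of an individual trajectory, so $\mathbb P[E_{i,\omega}]=q_\omega/n^2$.

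Condition on $E_{i,\omega}$. Read backward, the walk of token $i$ before it joins $\omega$ is a simple random walk from $v$, of length between $s$ and $2\Lambda$. In particular, it starts at any given node with probability at most $3/(2n)$. The other seed positions, the other walks and the labels of the other groups keep their laws. We bound five bad events.

1. *A seed meets $F$.* There are fewer than $2M^2$ seed hops. By (5) and (6), the probability is at most $3g(\ell)+O(M^2s\beta)=O(\eta)$.

2. *Token $i$ visits $F\cup\{v\}$ before its counter equals $j$.* By (4) and (6), the probability is at most $2\eta$.

3. *The walk of another token visits $F\cup\{v\}$.* These walks are stationary, so the probability is $O(M^2\Lambda\beta)=O(\eta)$.

4. *A funnel hop other than those of $\omega$ meets $F$.* Generate the funnel hops independently in advance: one first hop for each token, and one onward hop for each pair of a header and a layer node. The conditioning fixes only the hops of $\omega$. Resample those hops and delete token $i$, and call the result the *free system*. Its hops are unconditioned. Until a token merges with token $i$, it moves exactly as in the free system. So it suffices to apply (7) to the free system.

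   The origins of the first hops contribute $O(M^2s\beta)=O(\eta)$. In the first crossing we may treat the groups separately, since merges between groups only remove hops. The group with label $z$ contributes $O(\eta)$, and every other group contributes $O(\eta/M)$. By Lemma 14, at most $2M$ tokens enter the second crossing in expectation, so that crossing contributes $O(\eta)$. The total is $O(\eta)$.

5. *Some token never merges with token $i$.* In each of the last $\tau/2$ layers of the second crossing, an unmerged token joins $\omega$ with probability $1/(2W)$. The probability is therefore at most $M^2(1-\frac1{2W})^{\tau/2}\le M^2(2M)^{-4}$.

For small $\eta$, with conditional probability at least $1/2$ none of these events occurs. Let $E'_{i,\omega}\subseteq E_{i,\omega}$ be the resulting event. On it, the adversary sees only messages of $\omega$, and the endpoint of $\omega$ is the only leader. So the echo has the trace of $\omega$.

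On $E'_{i,\omega}$, the first visit to $v$ by any token's walk is made by token $i$ with counter $j$. The events $E'_{i,\omega}$ are therefore disjoint over all pairs $(i,\omega)$. By the maximality of $M$, we have $M^2\Lambda\beta\ge\eta/4$, and so
$$\sum_i\mathbb P[E'_{i,\omega}]\ge\frac{M^2q_\omega}{2n^2}=\frac{M^2\Lambda}{2n}\cdot\frac{q_\omega}{n\Lambda}\ge\frac\eta{8f}\cdot\mathbb P[\text{the stem of }v\text{ is }\omega].$$
Summing over the trajectories with a given trace proves imitation with $b=\eta/(8f)$. Lemma 4 gives $\varepsilon=\ln f+\ln(32/\eta)$. $\square$
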